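\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\local}{\mathsf{LOCAL}}
\newcommand{\congest}{\mathsf{CONGEST}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathsf{bp}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Fill}{\operatorname{Fill}}
\newcommand{\Barrier}{\mathsf{Barrier}}
\newcommand{\Damped}{\mathsf{DampedProposals}}

\title{With Shared Randomness, High-Probability\\ Almost Stable Matching Takes $\Theta(\sqrt{\log n})$ Rounds}
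\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the distributed round complexity of almost stable matching depends on the failure probability. On any bipartite graph $G=(V,E)$, our algorithm uses shared and private randomness to find a matching with at most $\eps|E|$ blocking pairs, with probability at least $1-\delta$, in $\poly(1/\eps)\sqrt{\log(1/\delta)}$ rounds. This holds in the $\local$ model for every $\delta\le1/2$, and in the $\congest$ model when also $\delta\ge2^{-\log^2n}$. For every constant $\eps\le10^{-4}$ we prove a matching lower bound in the latter range, allowing unbounded messages and unlimited shared randomness. For such $\eps$, success with probability $1-1/\poly(n)$ therefore takes $\Theta(\sqrt{\log n})$ rounds.

Chang and Chatterjee recently achieved a constant number of rounds with a guarantee in expectation. Earlier methods need at least logarithmically many rounds for a guarantee with high probability. Our main tool is a local process that cuts few edges between low-degree and high-degree vertices for \emph{every} seed, and leaves each vertex undecided for at most \emph{one} seed. The lower bound applies Brouwer's fixed point theorem to place most of the edges where the algorithm errs.
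\end{abstract}

\tableofcontents

\section{Introduction}

In the \emph{stable marriage} problem of Gale and Shapley~\cite{GS}, a set $Y$ of men and a set $X$ of women form an $n$-vertex bipartite graph $G=(Y\cup X,E)$, and everyone ranks their neighbors strictly. An edge \emph{blocks} a matching if each of its endpoints is unmatched or would rather have the other endpoint than its present partner. A matching without blocking pairs always exists. If $G$ is also the communication network, however, finding one can take $\Omega(n)$ rounds~\cite{FKPS}.

\paragraph{Almost stable matching.}
Much faster algorithms are possible for \emph{$(1-\eps)$-stable} matchings, which may have up to $\eps|E|$ blocking pairs. Let $\eps$ be a constant. Flor\'een, Kaski, Polishchuk, and Suomela~\cite{FKPS} gave a deterministic constant-round algorithm for graphs of bounded degree. For arbitrary degrees, the algorithm of Ostrovsky and Rosenbaum~\cite{OR} succeeds with probability $1-1/\poly(n)$ in $O(\log^2n)$ $\congest$ rounds. In the $\local$ model, one can reach $O(\log n)$ rounds by applying the high-probability decomposition of Chang and Li~\cite{CL} to the line graph and solving each cluster exactly.

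Chang and Chatterjee~\cite{CC} recently removed the dependence on $n$. Using shared randomness, they compute in $O(\eps^{-4}\log(1/\eps))$ rounds a matching with at most $\eps|E|$ blocking pairs \emph{in expectation}.

\paragraph{The probability of failure.}
Markov's inequality turns their result into an algorithm that fails with probability at most $\delta$, but the number of rounds becomes polynomial in $1/\delta$. A centralized algorithm would make $O(\log(1/\delta))$ attempts and keep the best one. A local algorithm cannot do so, since no vertex sees which attempt is best. Nor does a large network give concentration by itself, since one unlucky shared string affects all vertices together. We are led to ask:

\begin{center}
\emph{How many rounds does almost stable matching take if it may fail only with probability $\delta$?}
\end{center}

\subsection{New Results}

The usual cost of amplification suggests the answer $\log(1/\delta)$. The correct answer is its square root. We write $\bp(M)$ for the number of pairs that block $M$.

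\begin{restatable}[Almost stable matching with small failure probability]{theorem}{upperthm}
\label{thm:upper}
For all $0<\eps,\delta\le1/2$, there is a randomized $\local$ algorithm with $\poly(1/\eps)\log(1/\delta)$ shared random bits that runs for $\poly(1/\eps)\sqrt{\log(1/\delta)}$ rounds and, on every stable marriage instance, outputs a matching $M$ with
\[
\Pr\bigl[\bp(M)>\eps|E|\bigr]\le\delta .
\]
If $\delta\ge2^{-\log^2n}$, the same holds in the $\congest$ model.
\end{restatable}

As in~\cite{CC}, the vertices also use private random bits. We have not optimized the polynomial in $1/\eps$, which is considerably larger than the one in~\cite{CC}.

For constant $\eps$, the theorem says that $T$ rounds reduce the failure probability to $2^{-\Omega(T^2)}$. This rate is optimal.

\begin{restatable}[Lower bound on the failure probability]{theorem}{lowerthm}
\label{thm:lower}
There is a constant $c_0$ such that the following holds for all integers $T\ge1$ and $n\ge2^{c_0T}$. For every $T$-round $\local$ algorithm, with unlimited shared and private randomness, there is an $n$-vertex instance on which it fails to output a $(1-10^{-4})$-stable matching with probability at least $2^{-c_0T^2}$.
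\end{restatable}

Thus failure probability $\delta$ requires $\Omega(\min\{\sqrt{\log(1/\delta)},\log n\})$ rounds. For comparison, the lower bound given in~\cite{CC} is $\Omega(1/\eps)$, a constant in our regime. The two theorems combine as follows.

\begin{corollary}[Tight round complexity]
Fix $0<\eps\le10^{-4}$, and let $2^{-\log^2n}\le\delta\le1/2$. In both $\local$ and $\congest$ with shared randomness, computing a $(1-\eps)$-stable matching with failure probability at most $\delta$ has round complexity $\Theta(\sqrt{\log(1/\delta)})$. In particular, for $\delta=n^{-c}$ with $c>0$ fixed, it is $\Theta(\sqrt{\log n})$.
\end{corollary}

\subsection{Additional Related Work}

Chang and Li~\cite{CL} turned guarantees in expectation into guarantees with high probability for low-diameter decompositions and for packing and covering problems. Ghaffari and Kuhn~\cite{GK} studied very small error probabilities for locally checkable problems, given at least polylogarithmically many rounds. Fraigniaud, Korman, Parter, and Peleg~\cite{FKPP} showed limits on boosting for distributed decision problems. Cs\'oka~\cite{Cs} studied the power of a public random variable in constant-radius approximation algorithms.

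Several of our ingredients have earlier sources. We treat edges between vertices of very different degrees by a fractional version of the degree guard of~\cite{CC}. Stable matchings with fractional values and edge capacities are the stable allocations of Ba\"iou and Balinski~\cite{BB}. Cutting at a random degree threshold is an instance of the shifting technique~\cite{HM}. The potential behind our replacement for it resembles the graph Ginzburg--Landau functional of Bertozzi and Flenner~\cite{BF}. Our final rounding step follows the degree-splitting method of~\cite{HKP,Fi}, whose weighted form appears in~\cite{AKO}. We prove the variant we need in order to avoid any dependence on $n$.

Our lower bound changes the input on an expander in small steps, as G\"o\"os and Suomela~\cite{GoS} did for bipartite vertex cover. It varies many parameters at once and uses a fixed point, in the spirit of the topological lower bounds for replicable learning~\cite{CMY}.

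\subsection{Roadmap}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:overview} explains the ideas. Sections~\ref{sec:upper} and~\ref{sec:lower} prove Theorems~\ref{thm:upper} and~\ref{thm:lower}. Section~\ref{sec:open} lists open questions. Appendix~\ref{sec:rounding} proves the rounding lemma.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Stable marriage notation.}
Let $V=Y\cup X$. The degree $d(v)$ always refers to the input graph, and $\vol(U)=\sum_{v\in U}d(v)$. Thus $\vol(Y)=\vol(X)=|E|$. For edges $e,f$ at $v$, we write $f\succ_v e$ if $v$ prefers the other endpoint of $f$ to that of $e$. The algorithm ignores isolated vertices. Logarithms have base two unless marked otherwise.

\paragraph{Fractional matchings.}
For a vector $z$ on the edges and a set $A$ of edges, let $z(A)=\sum_{e\in A}z_e$. The \emph{load} $z(v)$ is the sum of $z$ over the edges at $v$. A \emph{fractional matching} is a nonnegative vector whose loads are at most $1$. We identify a matching with its indicator vector. The \emph{deficit} of $z$ on $S\subseteq V$ is
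\[
\df_S(z)=\sum_{v\in S}d(v)\bigl(1-z(v)\bigr).
\]

\paragraph{Distributed models.}
The vertices exchange messages along the edges in synchronous rounds. Messages have $O(\log n)$ bits in $\congest$ and any length in $\local$. A vertex starts with its $O(\log n)$-bit identifier, its side, its preference list, and the parameters $\eps,\delta$. It can read its own random bits and a random string common to all vertices. At the end it names its partner, if it has one. The lower bound also lets each vertex know $n$ and the identifiers of its neighbors.

\section{Technical Overview}
\label{sec:overview}

\subsection{The Chang--Chatterjee Algorithm}

When a proposal process is stopped early, each man who is still searching may lie in as many blocking pairs as his degree. The total degree of these men need not decrease over time, because a man can displace another man of larger degree. The degree guard of~\cite{CC} bounds the degree of a displaced man in terms of the degree of the woman who leaves him. This bounds the sum of the errors over all iterations, so a random iteration is good in expectation. Such an averaging argument cannot exclude a single bad iteration. With $T$ iterations, it gives no failure probability below $1/T$.

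\subsection{Our Algorithm}

In this overview $\eps$ is a constant and $T$ is the number of iterations.

\paragraph{Damping.}
We run a deterministic proposal process with fractional proposals. When mass is rejected, a small constant fraction of it is discarded. Only a $2^{-\Omega(T)}$ fraction is then still moving after $T$ iterations. This remainder is harmless unless it has climbed to vertices whose degrees are $2^{\Omega(T)}$ times larger than where it started.

\paragraph{Barriers.}
We divide the logarithmic degree scale into windows of constant width. Harmful mass must cross $\Omega(T)$ windows, and we try to stop it in each of them by deleting edges. Deleting the edges across a random threshold is cheap on average, but can be expensive with constant probability.

Instead, the vertices of a window start at their positions on the degree scale, shifted by a shared seed. They are then attracted to their neighbors and repelled from the center, until they reach one of the two ends. We delete the edges that join opposite ends. A potential function shows that few edges are deleted, whatever the seed. The repulsion makes the runs for two different seeds diverge exponentially. After $O(T)$ rounds, a vertex can therefore be undecided for only one of $2^{\Theta(T)}$ seeds.

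\paragraph{Why the exponent is quadratic.}
A walk can cross a window only through an undecided vertex, which has probability $2^{-\Omega(T)}$. The windows are processed in parallel with independent seeds. A fixed walk therefore crosses $\Omega(T)$ of them with probability $2^{-\Omega(T^2)}$. The edge capacities let us sum this bound over all walks that carry appreciable mass, even though degrees are unbounded.

\subsection{The Lower Bound}

We build a chain of $T+2$ stages that transmits one bit, unless a constant fraction of the edges in some stage block. A $T$-round algorithm must spoil some stage. Each stage has a parameter that controls its number of edges, in steps so small that one step barely changes the output. For a deterministic algorithm, a fixed point argument gives parameters for which the spoiled stages contain a constant fraction of all edges. There are $O(T)$ parameters with $2^{O(T)}$ values each. Every random string thus fails on one of only $2^{O(T^2)}$ instances.

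\section{Almost Stable Matching With Small Failure Probability}
\label{sec:upper}

This section proves Theorem~\ref{thm:upper}.

\subsection{The Algorithm}

Let $k$ be the least power of two with $k\ge23/\eps$, so $k\ge64$. Set
\begin{equation}
\label{eq:param}
\gamma=\frac1{k^2},\qquad
q=\left\lceil\sqrt{\log(2/\delta)}\right\rceil,\qquad
T=k^4q,\qquad
K=k^{26k^8q}.
\end{equation}
Note that $K^q=k^{26T^2}$.

\paragraph{Levels and windows.}
The \emph{level} of $v$ is $\lambda(v)=\lfloor\log_{k^2}d(v)\rfloor$. An edge is \emph{balanced} if the levels of its endpoints differ by at most one, and \emph{long} otherwise. The degrees on a balanced edge differ by a factor less than $k^4$. The degrees on a long edge differ by a factor greater than $k^2$, and we call its endpoint of smaller degree \emph{light}.

For $i\ge0$, \emph{window} $i$ consists of the levels from $2ki$, its \emph{bottom}, to $2k(i+1)$, its \emph{top}. Let $U_i$ be the set of vertices whose levels are strictly between these two. Let $F_i$ be the set of balanced edges with an endpoint in $U_i$. The sets $U_i$ are pairwise disjoint, and so are the sets $F_i$.

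\paragraph{Barrier.}
The following procedure keeps a value $y(v)\in(-k,k)\cup\{-\infty,+\infty\}$ for each vertex of a window. A vertex is \emph{undecided} while its value is finite. Put
\[
\psi(\xi)=\max\{-1,\min\{1,\xi\}\},\qquad
\tau=2k^2\log(2kK),\qquad
\zeta=\frac{\gamma}{2K},
\]
with $\psi(\pm\infty)=\pm1$.

\begin{algorithm}[H]
\caption{$\Barrier(i,\sigma)$}
\KwIn{A window $i$ and a seed $\sigma\in\{0,\ldots,K-1\}$.}
Set $y(v)\leftarrow-\infty$ on the bottom level and $y(v)\leftarrow+\infty$ on the top level\;
Set $y(v)\leftarrow\lambda(v)-(2i+1)k+\sigma/K$ for $v\in U_i$\;
\For{$\tau$ steps, at all undecided vertices $v$ simultaneously}{
$s_v\leftarrow\gamma\,y(v)+\frac1{2d(v)}\sum_{uv\in F_i}\psi\bigl(y(u)-y(v)\bigr)$\;
Set $y(v)$ to $y(v)+s_v$, rounded down to a multiple of $\zeta$\;
Replace $y(v)$ by $+\infty$ if $y(v)\ge k$, and by $-\infty$ if $y(v)\le-k$\;
}
\Return{the set $C_i$ of edges of $F_i$ that join a value $-\infty$ to a value $+\infty$}\;
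\end{algorithm}

\paragraph{Capacities and ownership.}
Let $C=\bigcup_iC_i$. The proposal process runs on $E\setminus C$. Each edge of $E\setminus C$ is \emph{owned} by both of its endpoints, except that a long edge is not owned by its light endpoint. Let $O_v$ be the set of edges owned by $v$.

The \emph{capacity} $c_e$ of $e=uv\in E$ is the largest number $2^j$, $j\in\mathbb Z$, not exceeding $k/\max\{d(u),d(v)\}$. For every $v$,
\begin{equation}
\label{eq:cap}
c(v)\le k,\qquad c\bigl(\{\text{long edges with light endpoint }v\}\bigr)\le1/k .
\end{equation}

Given bounds $b_e\ge0$ and a budget $B\ge0$, a vertex $v$ can fill its owned edges in order of preference. The amount placed on $e\in O_v$ is
\[
\Fill_v(b,B)_e=\min\Bigl\{b_e,\Bigl(B-\sum_{f\in O_v:\,f\succ_ve}b_f\Bigr)^+\Bigr\},
\]
where $\xi^+=\max\{\xi,0\}$. These amounts sum to $\min\{B,b(O_v)\}$. If $e$ receives less than $b_e$, then the whole budget is used and all edges worse than $e$ receive zero.

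\paragraph{Damped proposals.}
Below, $a^t_e$ is the total mass proposed on $e$ up to iteration $t$. Of this mass, $x^t_e$ is held and $r^t_e$ has been rejected.

\begin{algorithm}[H]
\caption{$\Damped$}
$r^{-1}\leftarrow0$\;
\For{$t=0$ \KwTo $T$}{
Each man $m$ sets $a^t\leftarrow\Fill_m\bigl(c,\,1+(1-\gamma)r^{t-1}(O_m)\bigr)$ on $O_m$, and $a^t_e\leftarrow c_e$ on his other edges in $E\setminus C$\;
Each woman $w$ sets $x^t\leftarrow\Fill_w(a^t,1)$ on $O_w$, and $x^t_e\leftarrow a^t_e$ on her other edges in $E\setminus C$\;
$r^t\leftarrow a^t-x^t$\;
}
\Return{$x=x^T$, extended by zero on $C$}\;
\end{algorithm}

An edge $e=mw\in E\setminus C$ is \emph{dominated at $m$} if $a^T_e<c_e$, and \emph{dominated at $w$} if $x_e<a^T_e$. Let $S$ be the set of vertices at which some edge is dominated. Each vertex knows whether it lies in $S$.

\paragraph{Rounding.}
The last step is the only one that uses private randomness. Its guarantee is proved in Appendix~\ref{sec:rounding}.

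\begin{restatable}[Rounding]{lemma}{roundlem}
\label{lem:round}
Let $z$ be a fractional matching and $S\subseteq V$, where each vertex knows $z$ on its edges and whether it lies in $S$. In $O(k\log^3(kq))$ $\congest$ rounds with private randomness, one can compute a matching $M$ in the support of $z$ such that, with probability at least $1-\delta/2$,
\[
\df_S(M)\le\df_S(z)+8|E|/k .
\]
\end{restatable}

\begin{algorithm}[H]
\caption{$\mathsf{BarrierASM}(G,\eps,\delta)$}
Read independent uniform seeds $\sigma_0,\ldots,\sigma_{q-1}\in\{0,\ldots,K-1\}$ from the shared string\;
Compute $C_i\leftarrow\Barrier(i,\sigma_{i\bmod q})$ for all windows $i$ in parallel\;
$x\leftarrow\Damped$\;
\Return{the matching given by Lemma~\ref{lem:round} for $z=(1-1/k)x$ and $S$}\;
\end{algorithm}

\subsection{Analysis of the Algorithm}

We begin with three properties of the barriers.

\begin{lemma}[Barriers are always cheap]
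\label{lem:cheap}
For every choice of seeds, $|C|\le3|E|/k$.
\end{lemma}

\begin{proof}
Fix a window $i$ and its seed. Let $\hat y$ be $y$ with $\pm\infty$ replaced by $\pm k$. Let $h(\xi)=(1+\xi^2)/2$ for $|\xi|\le1$, and $h(\xi)=|\xi|$ otherwise. Then $h(\xi)\ge|\xi|$. Moreover, $h'=\psi$ is $1$-Lipschitz, so
\begin{equation}
\label{eq:smooth}
h(\xi+\Delta)\le h(\xi)+\psi(\xi)\Delta+\Delta^2/2 .
\end{equation}
The \emph{cost} of $uv\in F_i$ is $h(\hat y(u)-\hat y(v))$ if both endpoints are undecided, and $|\hat y(u)-\hat y(v)|$ otherwise. Define
\[
\Phi=\sum_{e\in F_i}\operatorname{cost}(e)+\gamma\sum_{v\in U_i}d(v)\bigl(k^2-\hat y(v)^2\bigr).
\]
All terms are nonnegative. Initially each edge costs at most $2$, so $\Phi\le2|F_i|+\vol(U_i)$.

Consider one step. Let $y$ denote the values before it, and let $\Delta_v$ be the change in $\hat y(v)$. If $u$ and $v$ are both undecided before the step, then by~\eqref{eq:smooth} the cost of $uv$ grows by at most
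\[
\psi(y(v)-y(u))\Delta_v+\psi(y(u)-y(v))\Delta_u+\Delta_v^2+\Delta_u^2 .
\]
This remains true if an endpoint becomes decided, because $|\xi|\le h(\xi)$. If only $v$ is undecided, the cost changes by exactly $\psi(y(v)-y(u))\Delta_v$. The vertex term of an undecided $v$ grows by at most $-2\gamma d(v)y(v)\Delta_v$. In total, $\Phi$ grows by at most
\[
\sum_{v\text{ undecided}}d(v)\bigl(\Delta_v^2-2s_v\Delta_v\bigr).
\]

Rounding replaces the move $s_v$ by some $s'_v$ with $|s'_v-s_v|\le\zeta$. Stopping at $\pm k$ can only shorten this move, so $\Delta_v$ lies between $0$ and $s'_v$. The convex function $\Delta\mapsto\Delta^2-2s_v\Delta=(\Delta-s_v)^2-s_v^2$ is at most $\zeta^2$ at both of these points, and hence at $\Delta_v$.

Since $\tau\zeta^2\le1$, the final potential is at most $2|F_i|+2\vol(U_i)$. Each edge of $C_i$ costs $2k$, so $|C_i|\le(|F_i|+\vol(U_i))/k$. Now use $\sum_i|F_i|\le|E|$ and $\sum_i\vol(U_i)\le2|E|$.
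\end{proof}

\begin{lemma}[One bad seed per vertex]
\label{lem:oneseed}
For each $v\in U_i$, there is at most one seed $\sigma$ for which $v$ is undecided at the end of $\Barrier(i,\sigma)$.
\end{lemma}

\begin{proof}
Let $y$ and $y'$ be the runs for seeds $\sigma<\sigma'$, and put $\rho_t=(1+\gamma/2)^t/K$. We claim that after $t$ steps, every vertex $v$ of the window satisfies
\begin{equation}
\label{eq:sep}
y'(v)=+\infty,\quad\text{or}\quad y(v)=-\infty,\quad\text{or}\quad\text{both are finite and }y'(v)\ge y(v)+\rho_t .
\end{equation}
This holds for $t=0$, and the first two alternatives are permanent. Suppose that~\eqref{eq:sep} holds after $t$ steps, and that $v$ satisfies the third alternative with $D=y'(v)-y(v)\ge\rho_t$. For every $uv\in F_i$,
\[
\psi(y'(u)-y'(v))\ge\psi(y(u)-y(v))-(D-\rho_t).
\]
Indeed, if $y'(u)=+\infty$ or $y(u)=-\infty$, this follows from $|\psi|\le1$. Otherwise it follows from $y'(u)\ge y(u)+\rho_t$, as $\psi$ is nondecreasing and $1$-Lipschitz.

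Before rounding, the new value of $v$ in the run $y'$ therefore exceeds that in the run $y$ by at least
\[
(1+\gamma)D-(D-\rho_t)/2\ge(1+\gamma)\rho_t .
\]
Rounding reduces the difference by at most $\zeta\le\gamma\rho_t/2$, which leaves at least $\rho_{t+1}$. If the larger value is at least $k$ or the smaller is at most $-k$, one of the first two alternatives now holds. Otherwise both values lie in $(-k,k)$ and the third holds. This proves the claim.

Finally, $(1+\gamma/2)^{2k^2}\ge2$ gives $\rho_\tau\ge2k$. The third alternative is thus impossible at the end, so $v$ is decided in at least one of the two runs.
\end{proof}

Let $H$ be the set of balanced edges outside $C$. These are exactly the edges owned by both endpoints.

\begin{lemma}[Steep walks rarely survive]
\label{lem:steep}
Fix a walk $v_0,\ldots,v_{2T}$ along balanced edges with $\lambda(v_{2T})\ge\lambda(v_0)+2k(q+1)$. The probability that all its edges lie in $H$ is at most $4^TK^{-q}$.
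\end{lemma}

\begin{proof}
The interval $[\lambda(v_0),\lambda(v_{2T})]$ contains $q$ consecutive windows. Let $i$ be one of them. Levels change by at most one per edge, so some subwalk goes from the bottom of window $i$ to its top with all inner vertices in $U_i$. Its edges lie in $F_i$, and its values start at $-\infty$ and end at $+\infty$. If it avoids $C_i$, one of its inner vertices must be undecided.

Let $n_i$ be the number of vertices of $U_i$ on the whole walk. By Lemma~\ref{lem:oneseed}, the probability that one of them is undecided is at most $n_i/K$. This event depends only on $\sigma_{i\bmod q}$, so the $q$ events are independent. Since $\sum_in_i\le2T$, we have $\prod_in_i\le\prod_i2^{n_i}\le4^T$.
\end{proof}

We turn to the proposal process.

\begin{lemma}[Monotonicity and conservation]
\label{lem:mono}
The vectors $a^t$ and $r^t$ are nondecreasing in $t$, and $0\le r^t\le a^t\le c$. For $1\le t\le T$, every man $m$, and every woman $w$,
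\begin{align*}
(a^t-a^{t-1})(O_m)&\le(1-\gamma)\,(r^{t-1}-r^{t-2})(O_m),\\
(r^t-r^{t-1})(O_w)&\le(a^t-a^{t-1})(O_w).
\end{align*}
\end{lemma}

\begin{proof}
The bounds $0\le r^t\le a^t\le c$ are immediate. A man's proposals are nondecreasing in his budget. For $e\in O_w$,
\[
r^t_e=\Bigl(a^t_e-\Bigl(1-\sum_{f\in O_w:\,f\succ_we}a^t_f\Bigr)^+\Bigr)^+
\]
is nondecreasing in $a^t$, and $r^t_e=0$ on the other edges of $w$. Monotonicity follows by induction from $r^0\ge r^{-1}$. The two inequalities follow from $a^t(O_m)=\min\{1+(1-\gamma)r^{t-1}(O_m),\,c(O_m)\}$ and $r^t(O_w)=(a^t(O_w)-1)^+$.
\end{proof}

Let $f_m=(r^T-r^{T-1})(O_m)$ be the mass returned to $m$ in the last iteration, and let
\[
P=\sum_{m\in Y}d(m)f_m .
\]
The next lemma is where damping and barriers are combined.

\begin{lemma}[Little mass is still moving]
\label{lem:moving}
With probability at least $1-\delta/2$ over the seeds, $P\le3|E|/k$.
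\end{lemma}

\begin{proof}
For $1\le t\le T$, put $\varphi_{2t-1}=a^t-a^{t-1}$ and $\varphi_{2t}=r^t-r^{t-1}$. Let $V_j=Y$ for even $j$ and $V_j=X$ for odd $j$. Define $g_0(m)=r^0(O_m)\le k$ for $m\in Y$, and $g_j(v)=\varphi_j(O_v)$ for $j\ge1$ and $v\in V_j$.

Proposals never change on an edge that its man does not own. Nothing is rejected on an edge that its woman does not own. Together with Lemma~\ref{lem:mono}, this gives $0\le\varphi_j\le c$ and
\begin{equation}
\label{eq:flow}
\sum_{u:\,uv\in H}\varphi_j(uv)=g_j(v)\quad(v\in V_j),\qquad
\sum_{v:\,uv\in H}\varphi_j(uv)\le\theta_j\,g_{j-1}(u)\quad(u\in V_{j-1}),
\end{equation}
where $\theta_j=1-\gamma$ for odd $j$ and $\theta_j=1$ for even $j$.

Give each walk $\pi=(v_0,\ldots,v_j)$ in $H$ with $v_0\in Y$ and $j\le2T$ the \emph{mass}
\[
\mu(\pi)=g_0(v_0)\prod_{i=1}^j\frac{\varphi_i(v_{i-1}v_i)}{g_{i-1}(v_{i-1})},
\]
where $0/0=0$. By~\eqref{eq:flow} and induction, the walks of length $j$ that end at $v$ have total mass $g_j(v)$. Also, the one-step extensions of a walk $\pi$ of length $j-1$ have total mass at most $\theta_j\mu(\pi)$. Since $f_m=g_{2T}(m)$,
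\[
P=\sum_{\pi\text{ of length }2T}\mu(\pi)\,d(v_{2T}).
\]
Let $\nu=k^{-10T}$. We bound this sum over three classes that together contain all walks.

\paragraph{Thin walks.}
These have $g_j(v_j)<\nu$ for some $j<2T$. Fix $j$ and $v\in V_j$ with $g_j(v)<\nu$. The walks with $v_j=v$ have total mass less than $\nu$. Their edges are balanced, so they end at degree at most $k^{8T}d(v)$. Summing over $j$ and $v$, thin walks contribute at most
\[
2T\nu k^{8T}|E|=2Tk^{-2T}|E|\le|E|/k .
\]

\paragraph{Flat walks.}
These have $\lambda(v_{2T})<\lambda(v_0)+2k(q+1)$, and hence $d(v_{2T})\le k^{4k(q+1)}d(v_0)\le k^{8kq}d(v_0)$. The walks of length $2T$ that start at a given man have total mass at most
\[
k(1-\gamma)^T\le ke^{-k^2q}\le k^{1-9kq},
\]
using $k\ge9\ln k$. Flat walks therefore contribute at most $k^{1-kq}|E|\le|E|/k$.

\paragraph{Remaining walks.}
A walk that is not thin satisfies $\mu(\pi)\le k\nu^{-2T}c_\pi$, where $c_\pi=\prod_{i=1}^{2T}c_{v_{i-1}v_i}$. This upper bound does not depend on the seeds. Sum over $v_0,v_1,\ldots,v_{2T-1}$ in that order, using $c(v)\le k$ each time. Over all walks of length $2T$ in $G$ that start in $Y$, this gives
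\[
\sum_\pi c_\pi\,d(v_{2T})\le k^{2T}|E| .
\]
By Lemma~\ref{lem:steep}, a fixed walk that is not flat lies in $H$ with probability at most $4^TK^{-q}$. The expected contribution of the walks that are neither thin nor flat is thus at most
\[
k^{1+20T^2+2T}\,4^TK^{-q}|E|\le k^{24T^2}K^{-q}|E|=k^{-2T^2}|E| .
\]
By Markov's inequality, it exceeds $|E|/k$ with probability at most $k^{1-2T^2}\le2^{-q^2}\le\delta/2$.
\end{proof}

It remains to relate $P$ to blocking pairs.

\begin{lemma}[Fractional deficit]
\label{lem:deficit}
The vector $z=(1-1/k)x$ is a fractional matching, and $\df_S(z)\le4|E|/k+P$. Moreover, $x(O_v)\le1$ for every $v$.
\end{lemma}

\begin{proof}
A woman has $x(O_w)\le1$, with equality if $w\in S$. For a man,
\[
x(O_m)=a^T(O_m)-r^T(O_m)\le1-\gamma\,r^{T-1}(O_m)-f_m\le1 .
\]
If $m\in S$, he uses his whole budget and the first inequality is an equality. As $r^{T-1}(O_m)\le k$, we then have $x(O_m)\ge1-1/k-f_m$.

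By~\eqref{eq:cap}, every load of $x$ is at most $1+1/k$, so $z$ is a fractional matching. Also $z(v)\ge x(O_v)-1/k$. Hence $1-z(w)\le1/k$ for the women in $S$, and $1-z(m)\le2/k+f_m$ for the men in $S$. Multiply by the degrees and sum.
\end{proof}

\begin{lemma}[Blocking pairs]
\label{lem:blocking}
Every matching $M$ in the support of $x$ satisfies
\[
\bp(M)\le|C|+5|E|/k+\df_S(M).
\]
\end{lemma}

\begin{proof}
An edge $e\notin C$ that is dominated at neither endpoint has $x_e=c_e$. Assign it to an endpoint $v$ of maximum degree. Then $e\in O_v$ and $x_e>k/(2d(v))$. Since $x(O_v)\le1$, at most $2d(v)/k$ edges are assigned to $v$. There are thus at most $4|E|/k$ such edges.

Now let $e$ be dominated at $v$. Then $e\in O_v$, and $x$ vanishes on the edges of $O_v$ that $v$ ranks below $e$. If $v$ is matched along an edge of $O_v$, then $e$ does not block. So $e$ can block only if $v$ is an unmatched vertex of $S$, or the light endpoint of a long edge of $M$.

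The vertices of the first kind have total degree $\df_S(M)$. Those of the second kind have distinct partners, whose degrees are more than $k^2$ times as large. Their total degree is at most $2|E|/k^2\le|E|/k$.
\end{proof}

\upperthm*

\begin{proof}
We run $\mathsf{BarrierASM}$. With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:round} and~\ref{lem:moving} both hold. Lemmas~\ref{lem:cheap}, \ref{lem:deficit}, and~\ref{lem:blocking} then give
\[
\bp(M)\le|C|+\frac{5|E|}k+\Bigl(\frac{4|E|}k+P\Bigr)+\frac{8|E|}k\le\frac{23|E|}k\le\eps|E| .
\]
The seeds take $q\log K=\poly(1/\eps)\log(1/\delta)$ bits.

Neighbors exchange their degrees in one round. The barriers take $O(\tau)=O(k^{10}q\log k)$ rounds, which dominates the proposals and the rounding. This proves the bound for $\local$.

Each edge serves at most one window, and a barrier value has $O(\log K)$ bits. Every number sent in $\Damped$ lies in $[0,k]$ and is a multiple of $\gamma^T2^{-\lceil\log n\rceil}$, so it has $O(\log n+T\log k)$ bits. If $\delta\ge2^{-\log^2n}$, then $q=O(\log n)$. Each of these messages can then be sent in $O(k^8\log k)$ $\congest$ rounds, for a total of $O(k^{18}q\log^2k)$ rounds.
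\end{proof}

\section{Lower Bound}
\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. We construct $2^{O(T^2)}$ instances on a common vertex set such that every deterministic $T$-round algorithm fails on at least one.

\paragraph{Expanders.}
Let $\kappa=2^{18}$. Marcus, Spielman, and Srivastava~\cite{MSS} proved that every $\kappa$-regular bipartite graph has a $2$-lift whose new eigenvalues have absolute value at most $2\sqrt{\kappa-1}\le\kappa/256$. Lifting $K_{\kappa,\kappa}$ repeatedly gives, for every power of two $r\ge\kappa$, a simple $\kappa$-regular bipartite graph $\Gamma_r$ with both sides indexed by $[r]=\{1,\ldots,r\}$. Its biadjacency matrix has second singular value at most $\kappa/256$. Hence, for all $f,g\colon[r]\to[0,1]$ with means $\bar f,\bar g$,
\begin{equation}
\label{eq:mix}
\frac1{\kappa r}\sum_{(i,i')\in\Gamma_r}f(i)g(i')\ge\bar f\,\bar g-\frac1{256}.
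\end{equation}

Let $U,U'$ be sets whose sizes are divisible by $r$. To form an \emph{$r$-bundle} between them, split each into $r$ equal blocks in order of identifiers, and join two blocks completely if they are adjacent in $\Gamma_r$. The bundle has $\kappa|U||U'|/r$ edges.

\paragraph{The instances.}
Let $L=T+2$, and let $N$ be the least power of two with $N\ge L(3\kappa)^{T+3}$. The vertices form groups $A_0,\ldots,A_L$ and $Z_1,\ldots,Z_L$. A group with index $t$ consists of $N$ \emph{clusters}, each of size
\[
s_t=\kappa\,8^L\,4^{L-t}.
\]
Its members are men if $t$ is even and women if $t$ is odd. Thus $|A_t|=|Z_t|=|A_{t-1}|/4$. There are $2^{O(T)}$ vertices so far. Add isolated vertices to reach $n$, and fix all identifiers.

For $a\in\{0,\ldots,LN\}^L$, the instance $G^1(a)$ has $L$ \emph{stages}. Stage $t$ consists of two \emph{links}, one from $A_{t-1}$ to $Z_t$ and one from $A_{t-1}$ to $A_t$. For each $(i,i')\in\Gamma_N$, a link has an $r$-bundle between cluster $i$ of $A_{t-1}$ and cluster $i'$ of the other group, where
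\[
r=\kappa\,2^{L-j}\,16^{L-t},\qquad j=j(t,i)=\left\lfloor\frac{a_t+i-1}N\right\rfloor .
\]
We have $j\in\{\lfloor a_t/N\rfloor,\lceil a_t/N\rceil\}$, so $0\le j\le L$. Hence $r$ is a power of two between $\kappa$ and $s_t$, and the bundle is well defined. It has $2^jW$ edges, where $W=4s_L^2/2^L$ is the same for all stages. Changing $a_t$ by one changes $j(t,i)$ for exactly one $i$.

A vertex of $A_t$ ranks its neighbors in $A_{t-1}$ first, those in $Z_{t+1}$ next, and those in $A_{t+1}$ last. All other comparisons are by identifier, and ports are numbered in order of preference. The instance $G^0(a)$ is $G^1(a)$ without the edges of stage $1$.

\paragraph{Errors in a stage.}
Fix a deterministic $T$-round algorithm that outputs a matching on all of these instances. For each bundle, consider the fraction of its edges that block the output. Let $\beta^b_t(a)$ be the sum of these fractions over stage $t$ of $G^b(a)$, divided by $\kappa N$. Let $\beta_t=\beta^0_t+\beta^1_t$.

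\begin{lemma}[Some stage is spoiled]
\label{lem:spoiled}
For every $a$, there is a stage $t$ with $\beta_t(a)\ge1/128$.
\end{lemma}

\begin{proof}
Suppose not. Take subsets of densities $\alpha$ and $\alpha'$ in the two groups of a link, such that all edges between them block. Apply~\eqref{eq:mix} to the blocks of each bundle, and then to the clusters. This shows that the average blocking fraction over the $\kappa N$ bundles of the link is at least $\alpha\alpha'-1/128$. By our assumption, any two such subsets satisfy
\begin{equation}
\label{eq:product}
\alpha\alpha'<1/64 .
\end{equation}

Call $A_t$ \emph{low} if at most $1/8$ of its vertices are matched into $A_{t-1}$, and \emph{high} if at least $7/8$ are. We regard $A_0$ as low. Consider a stage $t$ that is present in the instance.

Suppose that $A_{t-1}$ is low. At most half of its vertices are matched into $Z_t\cup A_t$, so at least $3/8$ are unmatched. Every edge from an unmatched vertex of $A_{t-1}$ to a vertex of $A_t$ that is not matched into $A_{t-1}$ blocks. By~\eqref{eq:product}, the latter vertices have density less than $1/8$. So $A_t$ is high.

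Suppose that $A_{t-1}$ is high. At most $|A_{t-1}|/8=|Z_t|/2$ of its vertices are matched into $Z_t$, so at least half of $Z_t$ is unmatched. Every edge from an unmatched vertex of $Z_t$ to a vertex of $A_{t-1}$ that is matched into $A_t$ blocks. By~\eqref{eq:product}, fewer than $|A_{t-1}|/32=|A_t|/8$ vertices of $A_{t-1}$ are matched into $A_t$. So $A_t$ is low.

Thus $A_1$ is high in $G^1(a)$, whereas it is low in $G^0(a)$. The states alternate from there, so $A_L$ is high in one instance and low in the other. But every vertex whose input differs between the two instances is at distance at least $L-1>T$ from $A_L$. The outputs on $A_L$ therefore agree, a contradiction.
\end{proof}

\begin{lemma}[Errors change slowly]
\label{lem:slow}
If $\|a-a'\|_\infty\le1$, then $|\beta_t(a)-\beta_t(a')|\le1/512$ for every $t$.
\end{lemma}

\begin{proof}
Call two clusters adjacent if a bundle of $G^1(a)$ joins them. This graph does not depend on $a$ and has maximum degree $3\kappa$. The exponent $j(t,i)$ differs between $a$ and $a'$ for at most $L$ clusters. Inputs differ only within distance $1$ of these clusters, and outputs only within distance $T+1$.

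Whether an edge blocks is determined by the inputs and outputs of its endpoints. So the blocking fraction of a bundle can change only if the bundle meets one of at most $L(3\kappa)^{T+2}$ clusters. For each $b$, there are at most $L(3\kappa)^{T+3}\le N$ such bundles. Hence $\beta_t$ changes by at most $2/\kappa$.
\end{proof}

\begin{lemma}[The heavy stages can all be spoiled]
\label{lem:fixed}
There is a vector $a$ such that $a_t=LN$ for some $t$, and $\beta_t(a)\ge1/512$ for every $t$ with $a_t>0$.
\end{lemma}

\begin{proof}
Extend each $\beta_t$ to the real cube $[0,LN]^L$ by multilinear interpolation on the unit cells. The extension is continuous, and Lemma~\ref{lem:slow} gives $|\beta_t(\xi)-\beta_t(\lfloor\xi\rfloor)|\le1/512$ for every point $\xi$. Consider the map that replaces each coordinate $\xi_t$ by the point of $[0,LN]$ nearest to
\[
\xi_t+\beta_t(\xi)-1/256 .
\]
By Brouwer's theorem it has a fixed point $\xi$. Put $a=\lfloor\xi\rfloor$.

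If $a_t>0$, then $\xi_t>0$, which forces $\beta_t(\xi)\ge1/256$ and hence $\beta_t(a)\ge1/512$. By Lemma~\ref{lem:spoiled}, some $t$ has $\beta_t(a)\ge1/128$. For this $t$ we get $\beta_t(\xi)>1/256$, which forces $\xi_t=LN$.
\end{proof}

\lowerthm*

\begin{proof}
First consider a deterministic algorithm. If its output on some $G^b(a)$ is not a matching, it fails there. Otherwise take $a$ from Lemma~\ref{lem:fixed}, and put
\[
\Lambda=\sum_{t:\,a_t>0}2^{\lfloor a_t/N\rfloor}\ \ge\ 2^L\ \ge\ L .
\]
Each bundle of stage $t$ has at least $2^{\lfloor a_t/N\rfloor}W$ edges. The outputs on $G^0(a)$ and $G^1(a)$ therefore have at least $\kappa NW\Lambda/512$ blocking pairs together.

A bundle of stage $t$ has at most $2\cdot2^{\lfloor a_t/N\rfloor}W$ edges, and exactly $W$ if $a_t=0$. Each instance thus has at most $2\kappa NW(2\Lambda+L)\le6\kappa NW\Lambda$ edges. In one of the two, the fraction of blocking edges is at least $1/6144>10^{-4}$.

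Now consider a randomized algorithm. Fix its shared string and the private string of each identifier. The resulting deterministic algorithm fails on at least one of the $2(LN+1)^L=2^{O(T^2)}$ instances. The failure probabilities of these instances therefore sum to at least $1$, and one of them is at least $2^{-O(T^2)}$.
\end{proof}

\section{Conclusions and Open Questions}
\label{sec:open}

For small constant $\eps$ and sufficiently large graphs, the best failure probability of a $T$-round algorithm for $(1-\eps)$-stable matching with shared randomness is $2^{-\Theta(T^2)}$ as $T$ grows. Two questions stand out.

\paragraph{How do accuracy and confidence interact?}
Our upper bound loses a large power of $1/\eps$, while our lower bound fixes $\eps$. Is the complexity in $\local$ close to $\eps^{-1}\sqrt{\log(1/\delta)}$?

\paragraph{Which other problems can be amplified?}
The barrier lemmas use no preferences. They only need integer levels that change by at most one along the edges considered. Which other local algorithms based on a shared random shift can be amplified in this way, and at what rate?

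\section*{AI Disclosure}
The results and the text of this paper were produced by an AI system, Claude. The proofs have not been independently refereed.

\appendix

\section{Rounding}
\label{sec:rounding}

To prove Lemma~\ref{lem:round}, we first round at random to multiples of $1/D$, where $D=\poly(k,q)$. We then remove the remaining $\log D$ bits deterministically, using the following subroutine for each bit.

\begin{lemma}[Matching on paths and cycles]
\label{lem:paths}
Let $Q$ be a bipartite graph with known sides and all degrees in $\{1,2\}$. Suppose that its nodes have identifiers and nonnegative weights of $O(\log n)$ bits. Let $Q_1$ be its set of nodes of degree one. For any integer $\ell\ge2$, one can compute deterministically, in $O(\ell\log\ell)$ $\congest$ rounds, a matching whose uncovered nodes have total weight at most $\wt(Q_1)/2+\wt(Q)/\ell$.
\end{lemma}

\begin{proof}
Components with at most $4\ell$ nodes are recognized and solved in $O(\ell)$ rounds. If the number of nodes is even, take a perfect matching. Otherwise the component is a path, and we leave only its lighter end uncovered. The total cost is at most $\wt(Q_1)/2$.

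In the other components, start with the empty matching. A \emph{gap} is a path between two distinct uncovered nodes whose inner nodes are all covered. It is an augmenting path, so its ends lie on opposite sides. Call it \emph{short} if its length is less than $4\ell$.

In one phase, we augment along a maximal set of node-disjoint short gaps. To find such a set, each uncovered node on the first side proposes along its at most two short gaps in turn, stopping if accepted. Each uncovered node on the second side accepts one of the earliest proposals it gets. A phase takes $O(\ell)$ rounds.

After a phase, each gap is either an old gap that was not short, or a concatenation of at least three old gaps. After $j$ phases, every gap thus has length at least $\min\{3^j,4\ell\}$. So $O(\log\ell)$ phases bring the uncovered nodes to pairwise distance at least $4\ell$.

Each uncovered node now picks a path of length $2\ell-2$ that starts at it. Such a path exists because its component has more than $4\ell$ nodes. These paths are disjoint and alternating. By switching an initial segment, we can leave uncovered any one of the $\ell$ nodes at even distance along the path. Choosing the lightest costs at most $\wt(Q)/\ell$ in total.
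\end{proof}

\roundlem*

\begin{proof}
Let $D$ be the least power of two with $D\ge3k^2\ln(12k/\delta)$, and let $\eta=e^{-D/(3k^2)}\le\delta/(12k)$.

\paragraph{Random step.}
Put $\tilde z=(1-2/k)z$. Independently for each edge $e$, its man rounds $\tilde z_e$ up or down to a multiple $Z_e$ of $1/D$ with $\E[Z_e]=\tilde z_e$. One bit tells the woman the outcome. We have $|Z_e-\tilde z_e|\le1/D$ and $\operatorname{Var}(Z_e)\le\tilde z_e/D$. For any set $A$ of edges at one vertex, Bernstein's inequality therefore gives
\begin{equation}
\label{eq:bern}
\Pr[Z(A)>\tilde z(A)+1/k]\le\eta,\qquad
\Pr[Z(A)<\tilde z(A)-1/k]\le\eta .
\end{equation}
Obtain a fractional matching $z'$ from $Z$ by zeroing all edges at vertices $u$ with $Z(u)>1$.

Let $e$ be an edge at $u$, and let $A$ be the set of the other edges at $u$. If $Z(u)>1$, then
\[
Z(A)>1-\tilde z_e-1/D\ge\tilde z(A)+1/k .
\]
The event $Z(A)>\tilde z(A)+1/k$ is independent of $Z_e$. Applying~\eqref{eq:bern} at both endpoints yields $\E[Z_e-z'_e]\le2\eta\tilde z_e$.

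Let $\Delta_v=(z(v)-3/k-z'(v))^+\le1$. Unless $Z(v)<\tilde z(v)-1/k$, we have $\Delta_v\le Z(v)-z'(v)$. Hence $\E[\Delta_v]\le3\eta$. By Markov's inequality, $\sum_vd(v)\Delta_v$ exceeds $|E|/k$ with probability at most $6\eta k\le\delta/2$. When it does not,
\[
\df_S(z')\le\df_S(z)+7|E|/k .
\]

\paragraph{Deterministic steps.}
For $i=\log D,\ldots,1$, we turn a fractional matching in multiples of $2^{-i}$ into one in multiples of $2^{1-i}$. Call an edge \emph{odd} if its value is an odd multiple of $2^{-i}$. Each vertex groups its odd edges into pairs and at most one singleton, and creates one node for each group. The odd edges form a graph $Q$ on these nodes as in Lemma~\ref{lem:paths}, and $G$ simulates $Q$ without congestion.

Give each node of $v$ the weight $d(v)$ if $v\in S$, and weight zero otherwise. A vertex has at most $2^i$ odd edges, so $\wt(Q)\le2^{i+1}|E|$. Apply Lemma~\ref{lem:paths} with $\ell=4k\log D$. Add $2^{-i}$ to the matched edges and subtract $2^{-i}$ from the other odd edges.

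The values stay nonnegative and the support does not grow. A load can rise only at a vertex with a singleton, and only by $2^{-i}$. Such a load was an odd multiple of $2^{-i}$, so it remains at most $1$. If $Q_0$ is the set of uncovered nodes, the deficit changes by
\[
2^{-i}\bigl(2\wt(Q_0)-\wt(Q_1)\bigr)\le\frac{2^{1-i}\wt(Q)}{\ell}\le\frac{|E|}{k\log D}.
\]
After all $\log D$ steps we have a matching, and the deficit has grown by at most a further $|E|/k$. The number of rounds is $O(\ell\log\ell\log D)=O(k\log^3(kq))$.
\end{proof}

\end{document}
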